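# Computing the CP decomposition of random unbalanced tensors in polynomial time up to the critical rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Candecomp/Parafac (CP) decomposition of a real $I\times J\times K$ tensor whose rank $R$ is at most $K$. Generically it is unique if $R<R^*=IJ-I-J+2$, and there are infinitely many decompositions if $R>R^*$. The homotopy method of Kuo and Lee covers all ranks up to $R^*$, but follows exponentially many paths. Suppose that the factor matrices are Gaussian, rounded to finite precision, that $I$ and $J$ are comparable, and that $K$ is at least a fixed fraction of $IJ$. We prove that, for every $R\le\min\{K,R^*\}$, a randomized polynomial-time algorithm computes an exact decomposition with high probability. We also prove that for $K=R=R^*-1$ every equation for the tensors of rank $R$ has exponential degree, so that no determinantal test of polynomial size and degree reaches this rank.

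## 1 Introduction

Writing a tensor as a short sum of outer products is a basic task in data analysis and signal processing [19]. A CP decomposition of $\mathcal A\in\mathbb R^{I\times J\times K}$ is an expression

$$\mathcal A=\sum_{r=1}^R x_r\circ y_r\circ z_r \tag{1.1}$$

with the least possible number $R$ of terms, the rank of $\mathcal A$. The matrices $X,Y,Z$ with columns $x_r,y_r,z_r$ are the factor matrices. The decomposition is unique if its terms are determined up to order. We call $\mathcal A$ *unbalanced* if $R\le K$.

Uniqueness for unbalanced tensors is governed by the critical rank
$$R^*=IJ-I-J+2 .$$
For generic factors there is one decomposition if $R<R^*$, there are finitely many if $R=R^*$, and there are infinitely many if $R>R^*$ [2, 21]. Kuo and Lee [21] treat the whole range $R\le\min\{K,R^*\}$. They find the pairs $(x_r,y_r)$ as solutions of a bilinear system, using a homotopy with
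$$M=\binom{I+J-2}{I-1}$$
paths. This number is exponential when $I$ and $J$ are comparable.

The known polynomial-time methods stop earlier. De Lathauwer's method [7] was proved to work for generic factors when $R\le\frac14(I-1)(J-1)$ by Johnston, Lovitz and Vijayaraghavan [16], and when $R\le\frac12(I-1)(J-2)$ by Dastidar, Weicht and Wein [6]. The methods of [9, 25] use larger matrices to reach higher ranks. Subject to a conjecture stated there, [25] takes polynomial time for $R\le(1-\varepsilon)IJ$ with $\varepsilon$ fixed.

For random factors, sum-of-squares methods decompose $n\times n\times n$ tensors of rank up to $n^{3/2}/\mathrm{polylog}\,n$ in polynomial time [18, 23]. Jha, Mazzali and Xu [15] recently obtained approximate decompositions of random symmetric tensors beyond this spectral threshold, in at least quasi-polynomial time. None of these results gives a polynomial-time decomposition of an unbalanced tensor of rank close to $R^*$.

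In this paper we close the gap for Gaussian factors, the random model used in the experiments of [21]. Fix $\kappa\ge1$, put $n=\max\{I,J\}$, and assume

$$\min\{I,J\}\ge n/\kappa,\qquad K\ge IJ/\kappa,\qquad R\le\min\{K,R^*\}. \tag{1.2}$$

For $\kappa\ge5$ and large $n$, the case $R\le K<IJ/\kappa$ already lies in the range of [16]. Let the entries of $X,Y,Z$ be independent $N(0,1)$ variables rounded to $b$ binary places, where $b$ is at least a constant multiple of $\log n$. We prove the following.

1. With probability $1-O(1/n)$, an exact CP decomposition can be computed in a number of bit operations polynomial in $n$, $K$ and $b$. If $R<R^*$ and $b\ge2IJ$, it is the unique one (Theorem 3.7).
2. If $K=R=R^*-1$, every nonzero polynomial vanishing on the tensors of rank $R$ has degree at least $M-R+1$ (Theorem 4.1).

Thus in this model the range of efficient computation extends to the last rank at which the decomposition is unique. The exponent of the running time is very large, and we do not propose the algorithm for practical use. We make no algorithmic claim for arbitrary generic factors or for tensors of higher order.

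The algorithm has two stages. The first finds each $(x_r,y_r)$ with error about $n^{-1/2}$. It uses the symmetric extensions of [8] and the rounding method of Ma, Shi and Steurer [23]. That a larger constant level of a relaxation can gain any constant factor was shown for tensor PCA by Kothari and Xu [20], and a certificate of the same shape as our Lemma 3.4 appears in [15].

The main difficulty is the second stage. Near $R^*$ the bilinear system is almost square and badly conditioned, and the usual convergence criterion for Newton's method asks for much better accuracy than $n^{-1/2}$. We show that the error of the first stage is nearly orthogonal to the ill-conditioned directions, and that the system is nearly linear along those directions. A bounded number of still worse directions is handled by exhaustive search. The proofs rest on an analysis of the matrix $\Theta$ that Kuo and Lee use to show that the solutions are isolated.

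Section 2 contains notation and facts about random matrices. The algorithm is developed in Section 3, and the degree bound is proved in Section 4.

## 2 Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathbb I$ for an identity matrix and $\preceq$ for the semidefinite order. The Khatri–Rao product $X\odot Y$ has columns $x_s\otimes y_s$. A vector $\psi$ in a tensor product of two spaces is also regarded as a matrix, whose spectral norm is denoted by $\|\psi\|_{\rm op}$.

In Sections 2 and 3, condition (1.2) holds and $n$ is large. Positive constants $C,c$ may depend on $\kappa$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. We write $\alpha\prec\beta$, or $\alpha=O_\prec(\beta)$, if $|\alpha|\le n^\varepsilon\beta$ w.o.p. for every fixed $\varepsilon>0$.

We use net arguments, Bernstein's inequality [26] and the following standard facts about Gaussian variables.

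* **(G1)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $Lu$ with probability at most $2e^{-u^2/2}$.
* **(G2)** If $G$ is a standard Gaussian $k\times m$ matrix, then with probability at least $1-2e^{-u^2/2}$ we have $\big||G^\top v|-\sqrt m\big|\le\sqrt k+u$ for all unit $v$.
* **(G3)** A nonnegative polynomial $f$ of bounded degree in Gaussian variables satisfies $f\prec\mathbb Ef$.
* **(G4)** Increasing the covariance of a centered Gaussian vector does not decrease the expectation of a convex function, and does not increase the probability of a symmetric convex set.

The first lemma uses the method of Haagerup and Thorbjørnsen [13] and Buchholz [3]. Part (i) is essentially their result.

**Lemma 2.1.** *Let $A_1,\dots,A_m$ be fixed $D\times D$ matrices, with $D\le n^{O(1)}$.*

*(i) Let $G_l$ be independent standard Gaussian $k\times k$ matrices, and let $\sigma^2=\max\{\|\sum A_lA_l^\top\|,\|\sum A_l^\top A_l\|\}$. For even $p$,*
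$$\Big(\mathbb E\big\|\textstyle\sum_l A_l\otimes G_l\big\|^p\Big)^{1/p}\le C(Dk)^{1/p}\sigma(\sqrt k+\sqrt p).$$

*(ii) Let the $A_l$ be symmetric, with $\|A_l\|\le a$ and $\|\sum A_l^2\|\le a^2s$ for a positive integer $s$. Let $y_l\sim N(0,\mathbb I_J/J)$ be independent. Then w.o.p.*
$$\big\|\textstyle\sum_l A_l\otimes(y_ly_l^\top-\mathbb I/J)\big\|\le(1+o(1))\,a\,\big(1+2\sqrt{s/J}\big).$$

*Proof.* Let $\pi$ be a partition of $\{1,\dots,p\}$ without singletons. Let $A_\pi$ be the sum of $A_{l_1}\cdots A_{l_p}$ over the index sequences that are constant on the blocks of $\pi$. In (i), the factors in even positions are transposed.

Attach to each block a space $\mathbb R^m$ that stores its index. Then $A_\pi$ is a product of $p$ operators. Up to tensoring with an identity, the operator is a block row of the $A_l$ at the first position of a block, a block column at its last position, and a block diagonal matrix at its other positions. Hence $\|A_\pi\|\le\sigma^p$ for pairings in (i), and $\|A_\pi\|\le a^ps^{\#\pi}$ in (ii), where $\#\pi$ is the number of blocks.

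Let $S$ be the random sum. Wick's formula gives $\mathbb E\operatorname{tr}(SS^\top)^{p/2}=\sum_\pi w_\pi\operatorname{tr}A_\pi$, with weights $w_\pi\ge0$ that do not depend on $m$ or the $A_l$. Only pairings occur in (i), and the centering excludes singletons in (ii). Comparison with scalar coefficients therefore bounds this moment by
$$D\sigma^p\,\mathbb E\operatorname{tr}(G_1G_1^\top)^{p/2}\qquad\text{and}\qquad Da^p\,\mathbb E\operatorname{tr}\Big(\sum_{l\le s}(y_ly_l^\top-\mathbb I/J)\Big)^p,$$
respectively. Now (i) follows from (G2). By (G2), the last sum has norm at most $(1+\tau)^2(1+2\sqrt{s/J})$, where $\tau\ge0$ and $\Pr(\tau>u)\le2e^{-Ju^2/2}$. Markov's inequality with $p=2\lceil\log^3n\rceil$ gives (ii). ∎

For the rest of this section let $N=(I-1)(J-1)$. Let $X'\in\mathbb R^{(I-1)\times N}$ and $Y'\in\mathbb R^{(J-1)\times N}$ have independent $N(0,1/I)$ and $N(0,1/J)$ entries, respectively. The square matrix $\Theta=X'\odot Y'$ has columns $\theta_s=x_s'\otimes y_s'$. For $A\succeq0$, let $\mu(A)$ be the maximum of $\langle x\otimes y,A(x\otimes y)\rangle$ over unit $x,y$.

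**Lemma 2.2.** *For fixed $A\succeq0$,*
$$|A^{1/2}\theta_s|=\sqrt{\operatorname{tr}A/(IJ)}+O_\prec\big(\sqrt{\mu(A)/n}\big).$$

*Proof.* For fixed $x$, the function $y\mapsto|A^{1/2}(x\otimes y)|$ is $|x|\sqrt{\mu(A)}$-Lipschitz. Its root mean square is a seminorm in $x$, which is $C\sqrt{\mu(A)}$-Lipschitz. Apply (G1) twice. ∎

The next lemma describes the smallest singular values of $\Theta$ and their singular vectors. Estimates of this kind for matrices with independent entries are proved in [4]. Rectangular Khatri–Rao products are studied in [24].

**Lemma 2.3.** *Let $\Theta=\sum_j\sigma_j\psi_ja_j^\top$ be a singular value decomposition, with $\sigma_1\le\dots\le\sigma_N$, and let $\ell=700$.*

*(i) For $n^{-2}\le t\le1$ we have $\max_s\sum_{\sigma_j\le t}a_{j,s}^2\prec t$. In particular $\#\{j:\sigma_j\le t\}\prec n^2t$.*

*(ii) For $n^{-1}\le t\le1$ we have $\|\psi\|_{\rm op}^2\prec t|\psi|^2$, uniformly over $\psi\in\operatorname{span}\{\psi_j:\sigma_j\le t\}$.*

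*(iii) With probability $1-O(n^{-4})$ we have $\sigma_1\ge n^{-9}$ and $\sigma_{\ell+1}\ge n^{-2.01}$.*

*Proof.* Steps 1 and 2 apply equally after a bounded number of columns of $\Theta$ have been deleted. For $0<t\le1$ put
$$\Pi=t^2(\Theta\Theta^\top+t^2\mathbb I)^{-1},\qquad\Gamma=t^2(\Theta^\top\Theta+t^2\mathbb I)^{-1},\qquad k=\operatorname{tr}\Gamma .$$
Both matrices increase with $t$. Let $\Pi^{(s)}$ be defined as $\Pi$, with column $s$ deleted. It is independent of $\theta_s$, and $k\le\operatorname{tr}\Pi^{(s)}\le k+C$. The Schur complement formula gives

$$\Gamma_{ss}=\frac{t^2}{t^2+\theta_s^\top\Pi^{(s)}\theta_s}. \tag{2.1}$$

*Step 1. If $t\ge n^{-2+\varepsilon}$ and $\mu(\Pi^{(s)})\prec n^{1-\varepsilon}t$ for all $s$, then $t\prec\Gamma_{ss}\prec t$ for all $s$.*

By (G3), $\theta_s^\top\Pi^{(s)}\theta_s\prec(k+1)/n^2$. Summing (2.1) gives $(n^2t)^2\prec k(n^2t^2+k+1)$, and hence $n^2t\prec k$. Lemma 2.2 now gives $t\prec\theta_s^\top\Pi^{(s)}\theta_s$, so $\Gamma_{ss}\prec t$. Therefore $k\prec n^2t$ and $\theta_s^\top\Pi^{(s)}\theta_s\prec t$, which gives $t\prec\Gamma_{ss}$.

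*Step 2. For all $t$ we have $\mu(\Pi)\prec\max\{t,1/n\}$.*

By monotonicity we may assume $t\ge n^{-1+\varepsilon}$. Since $\mu(\Pi^{(s)})\le1$, Step 1 applies. So w.o.p. all $\Gamma_{ss}$ are at least $\gamma=n^{-\varepsilon'}t$, where $\varepsilon'\in(0,\varepsilon)$ is arbitrary.

Fix unit vectors $x,v$. Put $\xi=X'^\top x$, $w=Y'^\top v$ and $\Theta_1=((\mathbb I-xx^\top)\otimes\mathbb I)\Theta$. Define $\Gamma_1$ from $\Theta_1$ as above. Then $\Gamma\preceq\Gamma_1\preceq\mathbb I$, and $\xi$ is independent of $(\Gamma_1,w)$. Except with probability $e^{-cn^2}$, at least half of the indices satisfy $0.1\le\sqrt J|w_s|\le10$.

Suppose that this holds and that all diagonal entries of $\Gamma_1$ are at least $\gamma$. We claim that

$$|\Gamma_1^{1/2}\operatorname{diag}(\xi)Y'^\top v|\ge c\sqrt\gamma \tag{2.2}$$

except with conditional probability $2e^{-c\gamma n^2}$. By (G4) we may replace the other $w_s$ by zero. The left side then has mean square at least $c\gamma$, and is a $C/n$-Lipschitz function of a standard Gaussian vector. The claim follows from (G1).

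Since $\gamma n^2\ge n^{1+\varepsilon-\varepsilon'}$, inequality (2.2) holds w.o.p. for all $x,v$ in $n^{-3}$-nets of the spheres. As $\|X'\|\|Y'\|\le Cn$, it extends to all unit $v$. Given $\psi$, choose $x$ in the net with $|\psi^\top x|\ge\|\psi\|_{\rm op}/2$. We have
$$\Theta^\top\psi=\operatorname{diag}(\xi)Y'^\top(\psi^\top x)+\Theta_1^\top\psi,\qquad\|\Gamma_1^{1/2}\Theta_1^\top\|\le t.$$
Hence $c\sqrt\gamma\,\|\psi\|_{\rm op}\le|\Theta^\top\psi|+t|\psi|$. Apply this to $\psi=\Pi q$, where $q$ is a unit product vector. We obtain $(q^\top\Pi q)^2\prec t\,q^\top\Pi q$, as required.

*Step 3.* The projector onto $\operatorname{span}\{\psi_j:\sigma_j\le t\}$ is at most $2\Pi$, so Step 2 gives (ii). Step 2 also verifies the hypothesis of Step 1 for every $t\ge n^{-2+\varepsilon}$. Since $\sum_{\sigma_j\le t}a_{j,s}^2\le2\Gamma_{ss}$, monotonicity gives (i).

*Step 4.* Delete $m\in\{0,\ell\}$ columns. For a remaining column $s$, let $Q_s$ project onto the orthogonal complement of the other remaining columns. It has rank $m+1$ almost surely. It is at most $\Pi^{(s)}$ for every $t$, so $\mu(Q_s)\prec1/n$.

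By (G1), each fixed $\psi$ in the range of $Q_s$ satisfies $|\psi^\top x_s'|^2=(1+o(1))|\psi|^2/I$ w.o.p. By polarization, given $x_s'$, the Gaussian vector $Q_s\theta_s$ then has covariance at least $\mathbb I/(2IJ)$ on that range. Thus
$$\Pr(|Q_s\theta_s|\le\tau/n)\le(C\tau)^{m+1}+O(n^{-10}).$$
The inverse squares of the singular values of the remaining matrix sum to $\sum_s|Q_s\theta_s|^{-2}$. By interlacing, $\sigma_{m+1}\ge\tau/n^2$ except with probability $n^2(C\tau)^{m+1}+O(n^{-8})$. Take $(m,\tau)=(0,n^{-7})$ and $(\ell,n^{-0.01})$. ∎

## 3 The third-order tensor

The pairs $(x_r,y_r)$ will be computed from at most $IJ$ frontal slices, so we assume $K\le IJ$. In Sections 3.1 and 3.2 the factors are not rounded, and they are normalized so that
$$x_r\sim N(0,\mathbb I/I),\qquad y_r\sim N(0,\mathbb I/J),\qquad z_r\sim N(0,\mathbb I/K).$$
Write $\bar x_r=x_r/|x_r|$ and $\bar y_r=y_r/|y_r|$. The matricization of $\mathcal A$ is $T=PZ^\top$, where $P=X\odot Y$.

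W.o.p. the vectors $x_r$ have norms $1+O_\prec(n^{-1/2})$ and pairwise inner products $O_\prec(n^{-1/2})$. By (G2), $\|X\|^2\le2J$ and $\|XX^\top-\frac RI\mathbb I\|\le C\sqrt n$. The corresponding facts hold for $Y$, and $\|Z\|\le3$. Lemma 2.1(ii), with $A_r=x_rx_r^\top$, $a=2$ and $s=J$, gives $\|P\|\le C$.

### 3.1 Approximating the rank-1 terms

Put $H=TT^\top-\frac R{IJ}\mathbb I$ and $\Delta=P(Z^\top Z-\mathbb I)P^\top$. In spectral norm,

$$H=\sum_sx_sx_s^\top\otimes(y_sy_s^\top-\mathbb I/J)+\Delta+O(n^{-1/2}). \tag{3.1}$$

**Lemma 3.1.** *Let $\nu$ be a seminorm on $IJ\times IJ$ matrices that is invariant under transposition. Let $G$ be a standard Gaussian matrix of this size and $p=2\lceil\log^3n\rceil$. Then w.o.p. $\nu(\Delta)\le Cn^{-1}(\mathbb E\,\nu(G)^p)^{1/p}$.*

*Proof.* Condition on $P$, and let $Z'$ be an independent copy of $Z$. The matrix $Z^\top Z-Z'^\top Z'$ has the same law as $Z^\top Z'+Z'^\top Z$. By Jensen's inequality, the $L^p$ norm of $\nu(\Delta)$ is at most twice that of $\nu(PZ^\top Z'P^\top)$. Given $Z'$, the last matrix is Gaussian with covariance at most $\|P\|^4\|Z'\|^2K^{-1}\mathbb I$. Apply (G4), (G2) and Markov's inequality. ∎

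For $x,x'\in\mathbb R^I$ let $H(x,x')=(x\otimes\mathbb I)^\top H(x'\otimes\mathbb I)$. Define $H'(y,y')$ in the same way by contracting the other factor. The next lemma also holds with the two factors exchanged.

**Lemma 3.2.** *Put $\alpha_s=\langle x_s,x\rangle\langle x_s,x'\rangle$. Uniformly over unit $x,x'$ and sets $S$ with at most one element,*
$$\Big\|H(x,x')-\sum_{s\in S}\alpha_sy_sy_s^\top\Big\|\le(1+o(1))\max_{s\notin S}|\alpha_s|+O_\prec(n^{-1/2}).$$

*Proof.* A net argument bounds the $L^p$ norm of $\sup_{x,x'}\|G(x,x')\|$ by $C\sqrt n$. By Lemma 3.1, the term $\Delta$ in (3.1) contributes $O(n^{-1/2})$.

Let $\tau=n^{-1}\log^3n$. Write $\alpha_s=\alpha_s'+\alpha_s''$, where $\alpha_s'$ is the point of $[-\tau,\tau]$ nearest to $\alpha_s$. Then $|\alpha'|^2\le\tau\|X\|^2\prec1$. Given $X$ and fixed unit vectors $x,x',v$, Bernstein's inequality gives
$$\Big|\sum_s\alpha_s'(\langle y_s,v\rangle^2-1/J)\Big|\le CJ^{-1}(|\alpha'|\sqrt u+\tau u)$$
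with probability at least $1-2e^{-u}$. Take $u=n\log^2n$ and $n^{-5}$-nets. This shows that $\alpha'$ contributes $O_\prec(n^{-1/2})$ uniformly.

By (G2) and a union bound, every submatrix of $X$ or $Y$ with at most $\lceil3/\tau\rceil$ columns has norm at most $1+o(1)$. Hence $\alpha''$ has fewer than $\lceil3/\tau\rceil$ nonzero entries, and $\sum_s|\alpha_s''|\le2$. It follows that $\|\sum_{s\notin S}\alpha_s''y_sy_s^\top\|\le(1+o(1))\max_{s\notin S}|\alpha_s|$. The remaining terms have norm $O(\tau)$. ∎

For each $r$ define
$$e_x=(\mathbb I-\bar x_r\bar x_r^\top)H'(\bar y_r,\bar y_r)\bar x_r,\qquad e_y=(\mathbb I-\bar y_r\bar y_r^\top)H(\bar x_r,\bar x_r)\bar y_r .$$
Lemma 3.2 gives $H(\bar x_r,\bar x_r)=\bar y_r\bar y_r^\top+O_\prec(n^{-1/2})$, and similarly for $H'$. Hence $|e_x|,|e_y|\prec n^{-1/2}$. We call $(\hat x,\hat y)$ a *starting point for $r$* if, up to signs,

$$|\hat x-\bar x_r-e_x|\le n^{-0.9},\qquad|\hat y-\bar y_r-e_y|\le n^{-0.9}. \tag{3.2}$$

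The *alternating iteration* takes $y$ to be a top unit eigenvector of $H(x,x)$, and then replaces $x$ by a top unit eigenvector of $H'(y,y)$.

**Lemma 3.3.** *There is a constant $\varepsilon_0>0$ such that w.o.p. the following holds. If $x$ is a unit vector with $\lambda_{\max}(H(x,x))\ge1-\varepsilon_0$, then $\lceil\log n\rceil$ rounds of the alternating iteration give a starting point for the index $r$ that maximizes $|\langle x,\bar x_r\rangle|$.*

*Proof.* Lemma 3.2 with $S=\emptyset$ gives $|x-\bar x_r|\le3\sqrt{\varepsilon_0}$ up to sign. With $S=\{r\}$, it shows that each half-round turns an error $\rho$ into an error at most $C\rho^2+O_\prec(n^{-1/2})$. So the error is $O_\prec(n^{-1/2})$ before the last round.

Let $u=x-\bar x_r$ at that time. Then $H(x,x)-H(\bar x_r,\bar x_r)=H(u,x)+H(\bar x_r,u)$. By Lemma 3.2, this equals a multiple of $y_ry_r^\top$ plus $O_\prec(1/n)$. Also $H(x,x)=\bar y_r\bar y_r^\top+O_\prec(n^{-1/2})$. First-order perturbation theory shows that its top eigenvector is $\bar y_r+e_y+O_\prec(1/n)$. The other half-round is the same. ∎

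It remains to find vectors $x$ to which Lemma 3.3 applies. Fix $d\ge10$. For an operator $A$ on $\mathbb R^I\otimes\mathbb R^J$, define $\mathcal L(A)=\frac1d\sum_{i=1}^dA^{(i)}$ on $(\mathbb R^I)^{\otimes d}\otimes\mathbb R^J$. Here $A^{(i)}$ acts on the $i$th factor and the last factor. Let $E_{r,i}$ be the projector $\bar x_r\bar x_r^\top$ acting on the $i$th factor. Let $B_r$ be the average of $\prod_{i\in S}E_{r,i}$ over the subsets $S\subseteq\{1,\dots,d\}$ of size 10.

**Lemma 3.4.** *W.o.p. $\mathcal L(H)\preceq(0.9+Cd^{-1/2})\mathbb I+0.1\sum_rB_r$, where $C$ does not depend on $d$.*

*Proof.* We have $\mathcal L(G)=\sum_{a,a'}A_{aa'}\otimes G_{aa'}$, where $A_{aa'}$ is the average of the $d$ copies of a matrix unit. The sums $\sum A_{aa'}A_{aa'}^\top$ and $\sum A_{aa'}^\top A_{aa'}$ both equal $(I/d)\mathbb I$ plus $d^{-2}$ times a sum of $d(d-1)$ permutation matrices. Lemmas 2.1(i) and 3.1 give $\|\mathcal L(\Delta)\|\le Cd^{-1/2}$.

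The first term of (3.1) becomes $\sum_r|x_r|^2L_r\otimes(y_ry_r^\top-\mathbb I/J)$, where $L_r=\frac1d\sum_iE_{r,i}$. Let $F_r$ be the spectral projector of $L_r$ for the eigenvalues at least $5/d$.

The matrices $A_r=|x_r|^2L_r(\mathbb I-F_r)$ satisfy $\|A_r\|\le5/d$ and $\|\sum A_r^2\|\le(5/d)\|X\|^2$. By Lemma 2.1(ii) with $s=dJ$, they contribute at most $Cd^{-1/2}$.

For $j\in\{5,10\}$, Gershgorin's theorem applied to the Gram matrix gives

$$\Big\|\sum_r(\bar x_r\bar x_r^\top)^{\otimes j}\Big\|\le1+o(1). \tag{3.3}$$

So $\|\sum B_r\|\le1+o(1)$. Since $F_r\preceq\sum_{|S|=5}\prod_{i\in S}E_{r,i}$, we also have $\|\sum F_r\|\le2\binom d5$. Lemma 2.1(ii) with $a=1$ now gives $\|\sum F_r\otimes y_ry_r^\top\|\le1+o(1)$.

On the eigenspace where $L_r=k/d$, we have $B_r=\binom k{10}/\binom d{10}\ge1-10(1-k/d)$. Hence $0\preceq L_rF_r\preceq0.9F_r+0.1B_r$. The terms with $L_rF_r$ therefore contribute at most $(0.9+o(1))\mathbb I+0.1\sum B_r$. ∎

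**Theorem 3.5.** *Given $H$ and $R$, a randomized polynomial-time algorithm finds w.o.p. one starting point for every $r$.*

*Proof.* Choose a constant $\varepsilon$ that is small compared with $\varepsilon_0$. Choose $d$ so that $Cd^{-1/2}\le\varepsilon$ in Lemma 3.4. Suppose that starting points $(\hat x_s,\hat y_s)$ are known for $s\in S$, and that $m\ge1$ indices are missing.

We seek a matrix $\varrho\succeq0$ on $(\mathbb R^I)^{\otimes d}\otimes\mathbb R^J$, invariant under permutations of the first $d$ factors, such that
$$\operatorname{tr}\varrho=m,\qquad\langle\varrho,\mathcal L(H)\rangle\ge(1-\varepsilon)m,\qquad\|\varrho_5\|,\|\varrho_{10}\|\le1+\varepsilon,$$
$$\sum_{s\in S}\langle\hat x_s^{\otimes10},\varrho_{10}\,\hat x_s^{\otimes10}\rangle\le\varepsilon m .$$
Here $\varrho_j$ is the partial trace over all but the first $j$ factors.

By Lemma 3.2 and (3.3), the sum of the projectors onto $\bar x_r^{\otimes d}\otimes\bar y_r$, for $r\notin S$, satisfies these conditions with $\varepsilon/2$ in place of $\varepsilon$. Mixing it with a small multiple of the identity gives an interior point with inverse polynomial margin. The ellipsoid method [12] therefore finds a feasible $\varrho$ in polynomial time.

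Put $w_r=\langle\varrho,B_r\rangle=\langle\bar x_r^{\otimes10},\varrho_{10}\bar x_r^{\otimes10}\rangle$. Lemma 3.4 gives $\sum_rw_r\ge(1-20\varepsilon)m$. The matrix with columns $\hat x_s^{\otimes10}-\bar x_s^{\otimes10}$ has norm $o(1)$, again by Gershgorin's theorem. So $\sum_{s\in S}w_s\le2\varepsilon m$, and some missing $r$ has $w_r\ge1-22\varepsilon$.

Regard $\varrho_{10}$ as a block matrix $(\varrho_{aa'})$ indexed by its first five factors. For an $I^5\times I^5$ matrix $G$ put $\varrho[G]=\sum G_{aa'}\varrho_{aa'}$. Let $\zeta=\bar x_r^{\otimes5}$. The matrix $\varrho[\zeta\zeta^\top]$ is positive semidefinite, has trace at most $1+\varepsilon$, and has value $w_r$ at $\zeta$. It is therefore within $C\sqrt\varepsilon$ of $\zeta\zeta^\top$.

Now let $G$ be standard Gaussian. Both $\sum\varrho_{aa'}\varrho_{aa'}^\top$ and $\sum\varrho_{aa'}^\top\varrho_{aa'}$ equal a partial trace of $\varrho_{10}^2$, which is at most $(1+\varepsilon)\varrho_5$. Lemma 2.1(i) with $k=1$ gives $\mathbb E\|\varrho[G]\|\le C\sqrt{\log n}$. Write $G=g\zeta\zeta^\top+G'$, with $g\sim N(0,1)$ independent of $G'$. By (G4) the same bound holds for $G'$. So with probability at least $n^{-C/\varepsilon}$,
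$$g\ge\sqrt{\varepsilon^{-1}\log n}\qquad\text{and}\qquad\|g^{-1}\varrho[G]-\zeta\zeta^\top\|\le C\sqrt\varepsilon .$$

Reshape a top singular vector of $\varrho[G]$ as an $I\times I^4$ matrix, and let $x$ be its top left singular vector. On the event above, $x$ is within $C\sqrt\varepsilon$ of $\pm\bar x_r$. By Lemma 3.2 it satisfies the hypothesis of Lemma 3.3.

We sample $G$ repeatedly and run the alternating iteration from every $x$ that satisfies this hypothesis. Each result is a starting point. Its index is new exactly when $|\langle\hat x,\hat x_s\rangle|<1/2$ for all $s\in S$. Polynomially many samples give a new index w.o.p. ∎

### 3.2 Isolating the solutions of the bilinear system

Fix $r$ and a starting point $(\hat x,\hat y)$ for it, with signs as in (3.2). Let $Q_0$ be the orthogonal projector onto the null space of $T^\top$. The bilinear system is $Q_0(x\otimes y)=0$. We work on the affine space $\langle x,\hat x\rangle=\langle y,\hat y\rangle=1$, where the wanted solution is
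$$x^*=\bar x_r/\langle\bar x_r,\hat x\rangle,\qquad y^*=\bar y_r/\langle\bar y_r,\hat y\rangle .$$

Let $Q$ be any matrix with $\|Q-Q_0\|\le n^{-40}$, and let $\delta=n^{-30}$. Draw standard Gaussian matrices $G_x\in\mathbb R^{\ell\times I}$ and $G_y\in\mathbb R^{\ell\times J}$, with $\ell=700$. A *guess* consists of numbers $\rho_x,\rho_y$ and vectors $g_x,g_y\in\mathbb R^\ell$. It is *correct* if
$$n^{-2}\le\rho_x-|x^*|^2\le2n^{-2},\qquad|G_xx^*-g_x|\le\delta/4,$$
and likewise for $y$. Consider the constraints

$$|x|^2\le\rho_x,\qquad|y|^2\le\rho_y,\qquad|Q(x\otimes y)|^2+|G_xx-g_x|^2+|G_yy-g_y|^2\le\delta^2 . \tag{3.4}$$

Write them as $p_1,p_2,p_3\ge0$. For polynomials on the affine space, write $f\preccurlyeq g$ if $g-f=s_0+\sum s_ip_i$, where the $s_i$ are sums of squares and every term has degree at most 8. A *pseudo-expectation* [22] is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most 8 such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f\le\tilde{\mathbb E}g$ whenever $f\preccurlyeq g$.

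The Cauchy–Schwarz inequality holds in the sense of $\preccurlyeq$. So does any valid inequality between quadratic polynomials, after polynomials are substituted for its variables. Relations may be added and may be multiplied by sums of squares, within the degree bound.

**Theorem 3.6.** *With probability $1-O(n^{-4})$ over the tensor, the following statements hold for every starting point for $r$.*

*(i) With probability at least $1/2$ over $G_x,G_y$, every pseudo-expectation for a correct guess satisfies*
$$|\tilde{\mathbb E}x-x^*|+|\tilde{\mathbb E}y-y^*|\le n^{-18}.$$

*(ii) The Jacobian of $Q_0(x\otimes y)$ at $(x^*,y^*)$, on the affine space, has smallest singular value at least $n^{-10}$.*

*Proof.* For the analysis only, add independent Gaussian pairs $(x_s,y_s)$ with $z_s=0$ until there are exactly $N=R^*-1$ indices $s\ne r$. Choose orthonormal bases whose first vectors are $\bar x_r$ and $\bar y_r$. Write $x_s=(\xi_s,x_s')$ and $y_s=(\eta_s,y_s')$ for $s\ne r$. Then $\xi,\eta,X',Y'$ are independent, and $\Theta=X'\odot Y'$ is the matrix of Lemma 2.3. We work on the event in part (iii) of that lemma. Put
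$$P_x=X'\operatorname{diag}(\eta),\qquad P_y=Y'\operatorname{diag}(\xi),$$
so that $\|P_x\|,\|P_y\|\prec1$. Each statement below about the first factor has an analogue for the second.

Write $\hat x=\langle\bar x_r,\hat x\rangle(1,h_x)$ and $\langle\bar x_r,\hat x\rangle x=(\alpha,u)$. Define $h_y$ and $(\beta,v)$ in the same way, and put $q=u\otimes v$. Then
$$\alpha=1-\langle h_x,u\rangle,\qquad\beta=1-\langle h_y,v\rangle,\qquad|h_x-e_x|\le2n^{-0.9},$$
and $(x^*,y^*)$ corresponds to $u=0$, $v=0$. The first constraint in (3.4) gives

$$|u|^2\preccurlyeq2\langle h_x,u\rangle+3n^{-2}. \tag{3.5}$$

The vector $f_x=\beta u-P_x\Theta^{-1}q$ is a linear function of $x\otimes y$, of norm $O_\prec(n^9)$. This linear function vanishes at every $x_s\otimes y_s$, including $s=r$. So it factors through $Q_0$. The derivative of $(f_x,f_y)$ with respect to $(u,v)$ at zero is the identity, and (ii) follows. From (3.4) we also obtain

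$$u=P_x\Theta^{-1}q+\langle h_y,v\rangle u+f_x,\qquad|f_x|^2\preccurlyeq n^{20}\delta^2 . \tag{3.6}$$

*Step 1. We show that*

$$|u|^2+|v|^2\preccurlyeq n^{-1.7}. \tag{3.7}$$

The argument is modelled on the source conditions of regularization theory [10]. By its definition, $e_x=P_xw$, where
$$w_s=\Big\langle z_s,\ |x_r||y_r|z_r+\sum_{s'\ne r}\xi_{s'}\eta_{s'}z_{s'}\Big\rangle .$$
Condition on everything except $\xi$ and $z_r$. Then $\Theta$ and $P_x$ are fixed, and $e_x$ is a centered Gaussian vector whose covariance has norm $O_\prec(n^{-2})$.

Let $e^\perp$ be the component of $e_x$ orthogonal to $\operatorname{span}\{P_xa_j:\sigma_j\le n^{-1.8}\}$. By Lemma 2.3(i), this span has dimension $O_\prec(n^{0.2})$. Hence $|h_x-e^\perp|\prec n^{-0.9}$.

Given $X'$ and $Y'$, the mean of $|P_xa_j|^2$ is at most $2/J$. Thus $|P_xa_j|\prec n^{-1/2}$ and $|\langle e^\perp,P_xa_j\rangle|\prec n^{-3/2}$ for all $j$. Now $\langle e^\perp,P_x\Theta^{-1}q\rangle=\langle\Lambda,q\rangle$, where
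$$\Lambda=\sum_{\sigma_j>n^{-1.8}}\sigma_j^{-1}\langle e^\perp,P_xa_j\rangle\psi_j .$$

By Lemma 2.3(i) and dyadic summation, $\sum_{\sigma_j>t}\sigma_j^{-2}\prec n^2/t$. So the part of $\Lambda$ with $\sigma_j>t$ has Euclidean norm $O_\prec((nt)^{-1/2})$. The part with $\sigma_j>n^{-0.9}$ thus has Euclidean norm $O_\prec(n^{-0.05})$. The other part has Euclidean norm $O_\prec(n^{0.4})$, and by Lemma 2.3(ii) its spectral norm is $O_\prec(n^{0.4-0.45})$. Therefore $\|\Lambda\|_{\rm op}=o(1)$.

By (3.6),
$$\langle h_x,u\rangle=\langle h_x-e^\perp,u\rangle+u^\top(\Lambda+e^\perp h_y^\top)v+\langle e^\perp,f_x\rangle .$$
It follows that
$$\langle h_x,u\rangle\preccurlyeq\tfrac18(|u|^2+|v|^2)+n^{-1.75}.$$
Substitute this into (3.5) and add the analogous relation for $v$. This proves (3.7), with a certificate of degree 4.

*Step 2. Weighted norms.* Put
$$t_0=n^{-2.01},\qquad\omega_j=\frac1{\max\{\sigma_j,t_0\}},\qquad\Omega=\sum_j\omega_ja_ja_j^\top,\qquad D_x=\mathbb I+P_x\Omega P_x^\top .$$
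Define $|u|_*^2=u^\top D_x^{-1}u$, and define $D_y$ and $|v|_*$ in the same way. Then $|u|_*\le|u|$, and for every vector $a$

$$|P_xa|_*^2\le a^\top\Omega^{-1}a . \tag{3.8}$$

Lemma 2.3(i) and dyadic summation give $\max_s\Omega_{ss}\prec n^{0.01}$, so $\sum_j\omega_j\prec n^{2.01}$. Given $X'$ and $Y'$, the matrices $D_x$ and $D_y$ are independent. Moreover
$$\mathbb ED_x=\mathbb I+J^{-1}\sum_s\Omega_{ss}x_s'x_s'^\top$$
has norm $O_\prec(n^{0.01})$. By (G3),

$$\operatorname{tr}D_x\prec n^{1.01},\qquad\sum_j\omega_j\|D_x^{1/2}\psi_jD_y^{1/2}\|_F^2\prec n^{2.03}. \tag{3.9}$$

Put
$$\Phi=|u|_*^2+|v|_*^2,\qquad W=\sum_j\omega_j\langle\psi_j,q\rangle^2 .$$
We claim that

$$W\preccurlyeq n^{1.02}|u|^2|v|^2\qquad\text{and}\qquad W\preccurlyeq n^{2.04}\Phi^2 . \tag{3.10}$$

For the first relation, the terms with $\sigma_j>1/n$ contribute at most $n|q|^2$. For the other terms we use
$$\langle\psi_j,q\rangle^2\preccurlyeq|\psi_j^\top u|^2|v|^2\preccurlyeq\|\psi_j\|_{\rm op}^2|u|^2|v|^2$$
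together with $\|\psi_j\|_{\rm op}^2\prec1/n$. The second relation follows from (3.9) and the Cauchy–Schwarz inequality.

*Step 3. The directions with $\sigma_j<t_0$.* Let $V=\operatorname{span}\{a_j:\sigma_j<t_0\}$. Its dimension is at most $\ell$, and each unit $a\in V$ has $\max_s|a_s|\prec1/n$.

Given $X'$ and $Y'$, the quantity $|P_xa|$ is therefore an $O_\prec(1/n)$-Lipschitz function of a standard Gaussian vector. Its mean square is $(1+o(1))/J$. By (G1) and polarization, w.o.p. $|P_xa|^2\ge|a|^2/(2J)$ for all $a\in V$. With (3.8), this gives

$$|u'|_*^2\le2Jt_0|u'|^2\qquad\text{for all }u'\in P_xV . \tag{3.11}$$

Define the matrix $G$ by $Gu=G_x(-\langle h_x,u\rangle,u)$. Its rows are independent Gaussian vectors with covariance $\mathbb I+h_xh_x^\top$. With probability at least $3/4$,

$$|u'|\le C|Gu'|\ \text{ for all }u'\in P_xV,\qquad\|GD_x^{1/2}\|^2\le C\operatorname{tr}D_x . \tag{3.12}$$

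Assume (3.12) and its analogue for $G_y$. For a correct guess, (3.4) gives $|Gu|^2\preccurlyeq C\delta^2$.

Split (3.6) as $u=u'+u''$, where
$$u'=\sum_{\sigma_j<t_0}\sigma_j^{-1}\langle\psi_j,q\rangle P_xa_j .$$
By (3.6), (3.7) and (3.8),
$$|u''|_*^2\preccurlyeq3W+n^{-2}|u|_*^2+3n^{20}\delta^2 .$$
Since $Gu'=Gu-Gu''$, relations (3.11) and (3.12) give
$$|u'|_*^2\preccurlyeq Cnt_0\big(\delta^2+\operatorname{tr}D_x\,|u''|_*^2\big).$$
Here $nt_0\operatorname{tr}D_x\prec1$. Combine the last two relations, absorb the small multiple of $|u|_*^2$, and add the analogue for $v$. We obtain, with a certificate of degree 6,

$$\Phi\preccurlyeq n^{0.02}(W+n^{20}\delta^2). \tag{3.13}$$

*Step 4. Contraction.* From (3.13), (3.7) and the first relation in (3.10), we get $\Phi\preccurlyeq n^{-2.3}$ in degree 6. Multiplying by $\Phi$ gives $\Phi^2\preccurlyeq n^{-2.3}\Phi$ in degree 8. Now (3.13) and the second relation in (3.10) give
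$$\Phi\preccurlyeq n^{-0.24}\Phi+n^{20.02}\delta^2 .$$
Thus $\tilde{\mathbb E}\Phi\le n^{21}\delta^2$. By (3.9), $\tilde{\mathbb E}(|u|^2+|v|^2)\le n^{23}\delta^2=n^{-37}$. Since $|\tilde{\mathbb E}u|^2\le\tilde{\mathbb E}|u|^2$, and likewise for $v$, statement (i) follows. ∎

### 3.3 Computing the CP decomposition exactly

We return to factors with $N(0,1)$ entries rounded to multiples of $2^{-b}$.

> **Algorithm 1**
>
> *Input:* the rational tensor $\mathcal A$ and the precision $b$.
>
> *Output:* rational factor matrices $\widehat X,\widehat Y,\widehat Z$.
>
> 1. Form the matricization $T$ of the first $K'=\min\{K,IJ\}$ slices. Compute $R=\operatorname{rank}T$, the projector $Q$ onto the null space of $T^\top$, and $H=\frac1{IJK'}TT^\top-\frac R{IJ}\mathbb I$.
> 2. Find $R$ starting points by Theorem 3.5.
> 3. For each starting point, draw $G_x,G_y$ independently $n$ times. For each draw, try all $\rho_x,\rho_y\in[0,2]\cap n^{-2}\mathbb Z$ and all $g_x,g_y$ in a grid of mesh $\delta/(4\ell)$ in $[-n,n]^\ell$. Search for a pseudo-expectation for (3.4).
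> 4. From each point $(\tilde{\mathbb E}x,\tilde{\mathbb E}y)$ found, run the Gauss–Newton iteration for $Q(x\otimes y)=0$ on the affine space, to $O(b)$ bits. Divide $x$ and $y$ by their entries of largest modulus. Round the results by continued fractions to rationals with denominators at most $n2^b$.
> 5. Keep the pairs that satisfy $Q(x\otimes y)=0$ exactly. Choose $R$ of them with linearly independent products as the columns of $\widehat X$ and $\widehat Y$.
> 6. Solve the linear system (1.1) for $\widehat Z$, using all $K$ slices.

A call in step 3 or 4 is abandoned when it exceeds the polynomial time bound for a correct guess.

**Theorem 3.7.** *For every $\kappa\ge1$ there is a constant $c_0$ with the following property. Assume (1.2). Let $\mathcal A$ be given by (1.1), where the entries of the factors are independent $N(0,1)$ variables rounded to the nearest multiple of $2^{-b}$, and $b\ge c_0\log n$. Then the following statements hold with probability $1-O(1/n)$ over the tensor and the random choices of the algorithm.*

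*(i) The tensor has rank $R$, and Algorithm 1 computes an exact CP decomposition in a number of bit operations polynomial in $n$, $K$ and $b$.*

*(ii) If $R<R^*$ and $b\ge2IJ$, the CP decomposition is unique. The output then consists of the terms $x_r\circ y_r\circ z_r$.*

*Proof.* (i) Theorem 3.6 holds for all $r$ at once with probability $1-O(n^{-2})$. On the same event the smallest singular value of $P$ is at least $n^{-10}$. Indeed, for every $r$, Lemma 2.3(iii) shows that $|Pa|$ is at least $n^{-9}$ times the norm of $a$ with its $r$th entry deleted. The case $R=1$ is trivial.

A rounded entry takes any given value with probability at most $2^{-b}$. By the Schwartz–Zippel lemma, the first $K'$ rows of the rounded $Z$ have rank $R$ except with probability $R2^{-b}$. Hence $\operatorname{rank}T=\operatorname{rank}\mathcal A=R$, and the column space of $T$ is spanned by the rounded products $x_r\otimes y_r$.

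For large $c_0$, the computed $H$ and $Q$ are within $n^{-40}$ of the matrices $H$ and $Q_0$ for the unrounded factors. The estimates of Section 3.1 tolerate this error. They also tolerate inverse polynomial errors in the eigenvectors and Gaussian samples, as does (3.12). So step 2 succeeds.

W.o.p., for each $r$, one of the $n$ draws satisfies Theorem 3.6(i), and the grid contains a correct guess. The grid has polynomial size because $\ell$ is constant.

For a correct guess, the constraints (3.4) hold with inverse polynomial slack on a ball of inverse polynomial radius about $(x^*,y^*)$. The uniform measure on this ball gives a pseudo-expectation whose moment and localizing matrices are positive definite with inverse polynomial margin. The first two constraints bound all moments. The ellipsoid method therefore finds a pseudo-expectation in polynomial time.

By Theorem 3.6(i), the Gauss–Newton iteration starts within $n^{-17}$ of the rounded and normalized pair $(x_r,y_r)$. This pair is an exact zero of the system. By Theorem 3.6(ii), each step turns an error $\rho$ into an error at most $Cn^{10}\rho^2$. The ratios of the entries of $x_r$, and of $y_r$, have denominators at most $n2^b$ w.o.p. Step 4 therefore recovers them exactly. The list in step 5 then spans the column space of $T$, and step 6 gives an exact decomposition with $R$ terms.

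(ii) The generalized trisecant lemma [5, Proposition 2.6] concerns an irreducible nondegenerate complex projective variety of codimension at least $R$. It says that the span of $R$ general points of the variety meets it in those points only. The variety of rank-1 matrices has codimension $R^*-1$, so the lemma applies.

Let $\Sigma$ be the set of complex pairs $(X,Y)$ for which the system
$$x\otimes y=(X\odot Y)a,\qquad a_sa_{s'}w=1$$
has a solution $(x,y,a,w)$ for some $s\ne s'$. By the lemma, $\Sigma$ is not Zariski dense. Each of these systems has $IJ+1$ equations of degree 3. By Bézout's inequality and the degree bound for projections [14], $\Sigma$ lies in a hypersurface of degree at most $R^23^{IJ+1}$.

By the Schwartz–Zippel lemma, the rounded factors lie in $\Sigma$ with probability at most $R^23^{IJ+1}2^{-b}=O(1/n)$. Outside $\Sigma$, the only rank-1 matrices in the column space of $T$ are multiples of the $x_r\otimes y_r$. The products occurring in any decomposition with $R$ terms form a basis of that space. The decomposition is therefore unique. ∎

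## 4 A lower bound for algebraic methods

Algebraic methods such as [7, 9, 16, 25] form a matrix from the tensor, and the rank-1 terms appear as additional vectors in its kernel. We show that no small matrix has a rank drop of this kind at rank $R^*-1$. The proof is a hybrid argument, as used for polynomials in [17].

**Theorem 4.1.** *Let $I,J\ge2$ and $R=R^*-1$. Every nonzero polynomial $F$ on $\mathbb C^{I\times J\times R}$ that vanishes on the tensors of rank at most $R$ has degree at least $M-R+1$.*

*Proof.* Let $\Sigma_k$ be the set of tensors $\sum_{s=1}^RA_s\circ z_s$ in which the matrices $A_1,\dots,A_k$ have rank at most one. The polynomial $F$ vanishes on $\Sigma_R$ but not on $\Sigma_0$. Choose $k<R$ such that it vanishes on $\Sigma_{k+1}$ but not on $\Sigma_k$.

By Bertini's theorem and the general position theorem [1, Chapter III], a general space of matrices of dimension $R^*$ contains exactly $M$ rank-1 matrices up to scaling, and any $R^*$ of them are linearly independent. Take a general point of $\Sigma_k$ and a general matrix $A_0$. The span $U$ of $A_0,\dots,A_R$ is then a general space of dimension $R^*$, because a general such space is spanned by rank-1 matrices. Given $U$ and $A_1,\dots,A_k$, the other $A_s$ are general elements of $U$.

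Consider the pencil of hyperplanes
$$U_t=\operatorname{span}\{A_1,\dots,A_{R-1},A_R+tA_0\}\subset U .$$
By general position, each of the other $M-k$ rank-1 matrices lies in $U_t$ for some finite $t$. Any two of them span $U$ together with $A_1,\dots,A_{R-1}$. So these values of $t$ are distinct.

For each such value, $U_t$ has a basis containing $k+1$ rank-1 matrices. The tensor
$$\mathcal A_t=\sum_{s<R}A_s\circ z_s+(A_R+tA_0)\circ z_R$$
then lies in $\Sigma_{k+1}$. Thus $F(\mathcal A_t)$ is nonzero at $t=0$ and has at least $M-k\ge M-R+1$ roots. ∎

**Corollary 4.2.** *Let $K=R=R^*-1$. Consider a matrix whose entries are polynomials of degree at most $e$ in the entries of the tensor. If its rank at every tensor of rank at most $R$ is smaller than its generic rank, then it has at least $(M-R+1)/e$ rows and columns.*

*Proof.* Apply Theorem 4.1 to a largest minor that is not identically zero. ∎

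For $I=J=n$ we have $M=\binom{2n-2}{n-1}$, so this size is exponential whenever $e$ is polynomial. Algorithm 1 avoids the obstruction by using the Euclidean structure of random factors, as in the optimization approach of [11, 23].
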